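# Nonlinear stability limits of splitting integrators for the Hybrid Monte Carlo method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage integrators for Hybrid Monte Carlo are tuned on Gaussian targets, where a suitable choice of coefficients removes the instability met when the rotation angle of a time-step reaches $\pi$. We ask whether the resonances that arise near the mode of a smooth non-Gaussian target can be removed in the same way. An integration is called stable to order $m$ if orbits of small amplitude $\varepsilon$ remain of size $O(\varepsilon)$ for a number of time-steps proportional to $\varepsilon^{1-m}$. Let $m\ge3$, and consider a palindromic kick/drift method with positive coefficients that is not a concatenation of a shorter method. We show that it is stable to order $m$ for all potentials up to, and not beyond, the scaled step size at which its rotation angle equals $2\pi/m$. This limit is less than $2\pi/m$ whatever the number of stages. For $r$ stages and arbitrary real coefficients the limit is at most $2r\sin(\pi/m)$, the value attained by $r$ Verlet substeps. For the two-, three- and four-stage methods of Blanes, Casas and Sanz-Serna, the third-order limits are $1.99$, $2.05$ and $2.07$, while the linear limits are $2.63$, $4.66$ and $5.35$. Beyond the third-order limit there are strongly log-concave targets, arbitrarily close to Gaussian, on which the expected energy error, maximized over the number of time-steps, is arbitrarily large.

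AMS numbers: 65P10, 65P40, 65C05, 37J40

Keywords: Hybrid Monte Carlo method, splitting integrators, Verlet method, nonlinear stability, resonance, normal form, monodromy

## 1 Introduction

This paper studies how large the step size of a multi-stage splitting integrator may be before the integration becomes unstable near the mode of a smooth target. The question matters in Hybrid Monte Carlo (HMC), where step sizes are large and an $r$-stage integrator repays its cost only if its steps are about $r$ times as long as those of the Verlet algorithm.

Blanes, Casas and Sanz-Serna [1] designed such integrators by means of Gaussian targets. They bounded the expected energy error by a function $\rho(h)$, independently of the number of time-steps, and minimized the maximum of $\rho$ over $0<h<r$. With three or four stages they met an obstacle: near $h=3$ a time-step rotates the harmonic oscillator by the angle $\pi$, and a small perturbation of Verlet is generically unstable there. They removed this resonance by imposing a double root on the stability polynomial. Their approach underlies much later work, see e.g. [2], [3], [4].

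A non-Gaussian target brings further resonances, the first of them at the angle $2\pi/3$. Can the free coefficients be used to remove those too? We measure this by stability limits $h_2\ge h_3\ge\cdots$, defined in Section 3. The first is the usual linear limit, and $h_m$ is the largest scaled step size below which orbits of amplitude $\varepsilon$ stay small for about $\varepsilon^{1-m}$ time-steps, for all smooth potentials in all dimensions. We treat consistent palindromic kick/drift methods and $m\ge3$.

If the coefficients are positive and the method is not a concatenation of a shorter one, then $h_m$ is exactly the step size at which the angle reaches $2\pi/m$ (Theorem 1). In particular
$$\sqrt3\le h_3<2\pi/3\approx2.094,$$
however many stages are used. Two degrees of freedom suffice to produce the instability, while with one degree of freedom the third-order resonance can be removed. For arbitrary real coefficients we prove $h_m\le2r\sin(\pi/m)$, so that Verlet is optimal per force evaluation at every order (Theorem 2). For the positive methods of Theorem 1 and targets $\propto e^{-\beta V}$ with $\beta\to\infty$, the limits $h_m$ determine the worst-case number of time-steps after which large energy errors appear (Theorem 3). Randomizing the step size does not prevent such errors if the dimension is large (Theorem 4).

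Nonlinear resonances of particular integrators are well documented. Schlick, Mandziuk, Skeel and Srinivas [5] and Skeel and Srinivas [6] studied those of orders three and four, which for Verlet occur at $h=\sqrt3$ and $h=\sqrt2$; see also [7]. Step-size restrictions that exclude resonances up to a given order are used by Faou and Grébert [8] to construct modified energies. Recently Bou-Rabee [9] exhibited Verlet instabilities for strongly convex potentials with discontinuous Hessian. The optimality results for Verlet and Strang splitting that we know of ([1], [2], [10]) concern linear problems. The normal-form arguments below are classical. The new ingredient is a proof that no choice of coefficients annihilates the relevant resonant term (Proposition 6). Its idea is to continue the resonance condition to complex frequencies, where it turns out to be connected to the limit $h\to0$, and in that limit consistency forces the term to be nonzero.

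Section 2 collects the background on splitting methods. Section 3 reduces nonlinear stability to the study of one coefficient, and Section 4 shows that this coefficient cannot be annihilated. Section 5 derives the stability limits and evaluates them for the methods of [1]. Section 6 deals with HMC and Section 7 concludes.

## 2 Splitting methods

We work with the Hamiltonian $H(q,p)=\frac12|p|^2+V(q)$ on $\mathbb R^{2d}$; a general mass matrix is reduced to this case by a linear change of variables. A *drift* of length $t$ maps $(q,p)$ to $(q+tp,p)$, and a *kick* maps it to $(q,p-t\nabla V(q))$.

A *method* with $r$ stages is a palindromic word of $2r+1$ nonzero real letters,
$$(a_1,b_1,a_2,\dots,b_1,a_1)\qquad\text{or}\qquad(b_1,a_1,b_2,\dots,a_1,b_1),$$
in which the $a$'s add up to 1 and so do the $b$'s. Its time-step $\psi_h$ is the corresponding composition of drifts of length $a_lh$ and kicks of length $b_lh$. The Verlet methods are those with $r=1$. A method is *positive* if all its letters are positive.

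The *$k$-fold concatenation* of a method is obtained by writing $k$ copies of its word, dividing by $k$ and merging adjacent letters of the same kind. Its time-step is $(\psi_{h/k})^k$. A method is *primitive* if it is not a concatenation with $k\ge2$. Every positive method is a $k$-fold concatenation, $k\geq1$, of a primitive positive method.

### 2.1 The harmonic oscillator

Let $V=\omega^2q^2/2$, and set $\lambda=h^2\omega^2$, $v=hp$. A drift adds $a_lv$ to $q$ and a kick subtracts $b_l\lambda q$ from $v$. A time-step therefore multiplies $(q,v)$ by a polynomial matrix
$$K(\lambda)=\begin{bmatrix}A(\lambda)&B(\lambda)\\C(\lambda)&A(\lambda)\end{bmatrix},\qquad A^2-BC=1 .$$
The diagonal entries agree because the word is palindromic. We have $\deg A=r$, $A=1-\lambda/2+O(\lambda^2)$, $B(0)=1$ and $C(0)=0$. In the notation of [1], $A(h^2)=A_h$.

If $A(\lambda)=\cos\theta\ne\pm1$, then $B(\lambda)\neq0$ and
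$$(B(\lambda),\ \mathrm i\sin\theta)\tag{1}$$
is an eigenvector of $K(\lambda)$ with eigenvalue $e^{\mathrm i\theta}$.

### 2.2 Positive methods

The first item below is standard in the theory of periodic Jacobi matrices [11, Chapter 7].

**Proposition 1.** *Let the method be positive.*

1. *For real $\theta$, the roots of $A(\lambda)=\cos\theta$ are real and nonnegative. They are simple if $\theta\notin\pi\mathbb Z$. If $\theta\in\pi\mathbb Z$ they are at most double, and $K=\pm\mathrm{Id}$ at a double root.*
2. *For $0<\theta<\pi$, the smallest root $\lambda(\theta)$ is analytic and increasing, with $\lambda(0^+)=0$ and $B(\lambda(\theta))>0$. For $0<\theta\le2\pi/3$,*
$$2\sin\frac\theta2\le\sqrt{\lambda(\theta)}\le2r\sin\frac{\theta}{2r}.\tag{2}$$

*Proof.* Merge the last letter with the first, to obtain an $r$-periodic sequence of kicks $\bar b_l$ separated by drifts $\bar a_l$. The positions at the kicks satisfy
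$$\frac{q_{l+1}-q_l}{\bar a_l}-\frac{q_l-q_{l-1}}{\bar a_{l-1}}=-\lambda\bar b_lq_l .$$
The solutions with $q_{l+r}=e^{\mathrm i\theta}q_l$ form a space isomorphic to $\ker(K(\lambda)-e^{\mathrm i\theta})$. They are also the eigenvectors of the $r\times r$ Hermitian problem with Rayleigh quotient
$$\sum_{l=1}^r\frac{|q_{l+1}-q_l|^2}{\bar a_l}\Big/\sum_{l=1}^r\bar b_l|q_l|^2 .$$
For $\theta\notin\pi\mathbb Z$ the kernel has dimension at most one. There are then $r$ distinct eigenvalues, and they are all the roots. By continuity, roots and eigenvalues agree with multiplicities for $\theta\in\pi\mathbb Z$ as well. This proves item 1.

It follows that $A$ has no critical value in $(-1,1)$, so it decreases from $1$ to $-1$ on an interval starting at $\lambda=0$. Inside that interval $BC\ne0$, whence $B>0$.

The reciprocals of the roots of $A=\cos\theta$ add up to $1/(2-2\cos\theta)$, which gives the lower bound in (2). For the upper bound take $q_l=e^{\mathrm i\theta t_l}$ with $t_{l+1}-t_l=\bar a_l$. Then
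$$\lambda(\theta)\le\sum_l\frac{4\sin^2(\theta\bar a_l/2)}{\bar a_l}\le4r^2\sin^2\frac\theta{2r}$$
by Jensen's inequality. Indeed, the second derivative of $\sin^2x/x$ is $2x^{-3}[(\sin x-x\cos x)^2-x^2\sin^2x]$, which is negative on $(0,\pi/2]$. ∎

## 3 Stability near a mode

From now on $V$ is smooth and has a nondegenerate minimum $V(0)=0$ at the origin. After an orthogonal change of variables its Hessian there is $\operatorname{diag}(\omega_1^2,\dots,\omega_d^2)$. We write $x=(q,p)$, $\lambda_j=h^2\omega_j^2$ and $\omega_{\max}=\max_j\omega_j$.

For $m\ge2$, the integration is *stable to order $m$* if there is $c>0$ such that
$$|\psi_h^i(x)|\le|x|/c\qquad\text{for}\quad0<|x|\le c,\quad0\le i\le c\,|x|^{1-m}.$$
The *stability limit* $h_m$ of a method is the supremum of the numbers $\bar h$ such that the integration is stable to order $m$ for all $d$, $V$ and $h>0$ with $h\omega_{\max}<\bar h$. Clearly $h_{m+1}\le h_m$, and $k$-fold concatenation multiplies each $h_m$ by $k$.

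Stability to order 2 is linear stability. If the linearization is power bounded, it is nonexpansive in some norm, and in that norm a time-step multiplies $|x|$ by at most $1+O(|x|)$. The converse follows by letting $x\to0$ with $i$ fixed. Thus $h_2$ is the length of the stability interval, and $h_2\le2r$ by [1, Section 5.2].

### 3.1 Small angles

Suppose that $|A(\lambda_j)|<1$ for all $j$. Choose real angles with
$$A(\lambda_j)=\cos\theta_j,\qquad B(\lambda_j)\sin\theta_j>0.\tag{3}$$
Let $e_j$ be the vector (1) for $(\lambda_j,\theta_j)$, divided by $N_j=(2B(\lambda_j)\sin\theta_j)^{1/2}$. Introduce complex coordinates by $(q_j,v_j)=u_je_j+\bar u_j\bar e_j$. With $[x,y]=x_qy_v-x_vy_q$, we have $[e_j,\bar e_j]=-\mathrm i$ for every $j$. The coordinates are therefore canonical up to a common factor, and the linear part of $\psi_h$ is
$$\Lambda=\operatorname{diag}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d}).$$

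**Proposition 2.** *Let $m\ge3$. If (3) holds with $0<\theta_j<2\pi/m$ for all $j$, the integration is stable to order $m$.*

*Proof.* We use the resonant Birkhoff normal form of a symplectic map [12]. There are local canonical coordinates $w=u+O(|u|^2)$ and a real polynomial $G$, with terms of degrees $3,\dots,m$ and $G\circ\Lambda=G$, such that
$$\psi_h=\Lambda\circ\varphi^G+O(|w|^m),$$
where $\varphi^G$ is the time-one Hamiltonian flow of $G$.

Each monomial $w^\alpha\bar w^{\alpha'}$ of $G$ has $(\alpha-\alpha')\cdot\theta\in2\pi\mathbb Z$. Since $|(\alpha-\alpha')\cdot\theta|<2\pi$, this number is zero. Hence $F=\sum_j\theta_j|w_j|^2$ is invariant under both $\Lambda$ and $\varphi^G$, and a time-step changes it by $O(|w|^{m+1})$. As $F$ is positive definite, the number of time-steps needed to double it is at least a constant times $|w|^{1-m}$. ∎

### 3.2 Resonance

Number the kicks of one time-step consecutively, and let $b_l$ now denote the coefficient of the $l$-th kick. For $P=(\lambda,\theta)\in\mathbb C^2$, let $z_l(P)$ be the position at the $l$-th kick when the linear recursion is started from the vector (1). For a multi-index $n=(n_1,\dots,n_d)$ put
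$$R_n(P_1,\dots,P_d)=\sum_lb_l\prod_{j=1}^dz_l(P_j)^{n_j}.$$
This function is entire and $2\pi$-periodic in each $\theta_j$. Since $z_l(0,0)=1$, consistency gives
$$R_n(0,\dots,0)=\sum_lb_l=1.\tag{4}$$

Let the $n_j$ be positive integers with $n_d=1$ and sum $m\ge3$. Real points $P_j=(\lambda_j,\theta_j)$ with $\lambda_j>0$ that satisfy (3) form an *active resonance of type $n$* if:

- **(R1)** the integer vectors $\ell$ with $\sum_j|\ell_j|\le m$ and $\ell\cdot\theta\in2\pi\mathbb Z$ are exactly $0$ and $\pm n$;
- **(R2)** $R_n(P_1,\dots,P_d)\ne0$.

**Proposition 3.** *Given an active resonance of type $n$ and $h>0$, put $\omega_j=\sqrt{\lambda_j}/h$ and*
$$V(q)=\tfrac12\sum_j\omega_j^2q_j^2+W(q)+O(|q|^{m+1}),\qquad W(q)=\gamma q^n,\quad\gamma\ne0 .$$
*If $m=3$, $W$ may be any cubic form in which $q^n$ has a coefficient $\gamma\neq0$. Then there is $\delta>0$ with the following property. Let $\varepsilon\to0$ along a sequence, and use step sizes $h+\eta$ with $\eta=o(\varepsilon^{m-2})$. Let $i_\varepsilon(\xi)$ be the first time-step at which the orbit of $\varepsilon\xi$ has norm at least $\delta$. Then*
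$$\limsup\ \varepsilon^{m-2}\,i_\varepsilon(\xi)<\infty\qquad\text{for almost every }\xi\in\mathbb R^{2d}.$$
*In particular, the integration with step size $h$ is not stable to order $m$.*

*Proof.* **Normal form.** In the linear motion, the position at the $l$-th kick is the vector $Q_l$ with components $u_j\zeta_{lj}+\bar u_j\bar\zeta_{lj}$, where $\zeta_{lj}=z_l(P_j)/N_j$.

We have $u_j=\mathrm i[(q_j,v_j),\bar e_j]$, and linear substeps preserve the bracket. Hence an extra impulse $\delta v_j$ at the $l$-th kick is equivalent to changing the initial $u_j$ by $-\mathrm i\,\bar\zeta_{lj}\,\delta v_j$. To leading order $\delta v_j=-b_lh^2\partial_jW(Q_l)$. Since $2m-3\ge m$, we obtain
$$\psi_h(u)=\Lambda\Big(u+\mathrm i\frac{\partial G}{\partial\bar u}\Big)+O(|u|^m),\qquad G=h^2\sum_lb_lW(Q_l).\tag{5}$$

Let $\Phi$ be a real form of degree $m$. The substitution $w=u+\mathrm i\,\partial\Phi/\partial\bar u$ replaces $G$ in (5) by $G+\Phi\circ\Lambda-\Phi$. We may thus remove all monomials $u^\alpha\bar u^{\alpha'}$ with $(\alpha-\alpha')\cdot\theta\notin2\pi\mathbb Z$.

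Monomials with $\alpha=\alpha'$ do not occur, because every monomial of $W$ contains some variable to an odd power. By (R1), only $u^n$ and $\bar u^n$ remain. The coefficient of $u^n$ is $h^2\gamma R_n/\prod_jN_j^{n_j}$, and by (R2) its modulus $g$ is positive.

After multiplying $w_d$ by a suitable unimodular constant, the $j$-th nonlinear term becomes $g\,\overline{\partial w^n/\partial w_j}$. This is the $j$-th component of the Euclidean gradient of
$$f(w)=g\operatorname{Re}w^n .$$
Now $f\circ\Lambda=f$, and changing the step size by $\eta$ perturbs the map by $O(|\eta||w|)$. Therefore the rotated iterates $y_i=\Lambda^{-i}w_i$ satisfy, in a fixed neighborhood of the origin,
$$y_{i+1}=y_i+\nabla f(y_i)+O\big(|y_i|^m+|\eta||y_i|\big).\tag{6}$$

**The limiting flow.** In this paragraph subscripts denote components. Along $\dot y=\nabla f(y)$ we have $\frac{d}{dt}|y_j|^2=2n_jf$, and $\operatorname{Im}y^n$ is constant. For almost all initial data that constant is nonzero. Then, using $\min_j|y_j|\le|y^n|^{1/m}$,
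$$\dot f=g^2|y^n|^2\sum_j\frac{n_j^2}{|y_j|^2}\ge g^2|\operatorname{Im}y^n|^{2-2/m}>0 .$$
So the solution is unbounded on its maximal forward interval. Moreover $|y|^2$, whose derivative is $2mf$, is convex. Hence $|y|\to\infty$ and eventually $f>0$.

The differences $|y_j|^2/n_j-|y_d|^2$ are constant, so $|y_j|^2/|y|^2\to n_j/m$. Consequently
$$s(y):=\frac{f(y)}{|y|^m}\longrightarrow2\sigma,\qquad2\sigma:=g\prod_j(n_j/m)^{n_j/2}.$$
In particular $s>\sigma$ at some finite time $t_1$.

By (6), $y_i/\varepsilon$ is an Euler approximation to this flow, with step $\varepsilon^{m-2}$ and local errors $o(\varepsilon^{m-2})$. It converges on $[0,t_1]$. Thus, after $O(\varepsilon^{2-m})$ time-steps, the orbit reaches a point with $s>\sigma$ whose norm $\varrho_1$ is comparable to $\varepsilon$.

**Escape.** Write $\varrho=|y|$ and let $\varrho_1\le\varrho\le\delta_0$, so that $\eta=o(\varrho^{m-2})$. Euler's identity $y\cdot\nabla f=mf$ and the Cauchy–Schwarz inequality give
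$$\nabla s\cdot\nabla f=\varrho^{-m}\big(|\nabla f|^2-m^2f^2/\varrho^2\big)\ge0 .$$
Taylor expansion of (6) then yields, with constants independent of $\xi$,
$$\varrho_{\rm new}-\varrho=ms\varrho^{m-1}+O(\varrho^m+|\eta|\varrho),\qquad s_{\rm new}-s\ge-c_1(\varrho^{m-1}+|\eta|).$$

Suppose that $\delta_0$ and $\varepsilon$ are small. While $s\ge\sigma/2$ and $\varrho\le\delta_0$, we have
$$\sigma\varrho^{m-1}\le\varrho_{\rm new}-\varrho\le\varrho .$$
Hence $\varrho^{2-m}$ drops by at least a fixed amount at each time-step, and this phase lasts $O(\varepsilon^{2-m})$ time-steps. During it, $s$ decreases in total by at most $2c_1\delta_0/\sigma+o(1)$. This is less than $\sigma/2$ for a choice of $\delta_0$ that does not depend on $\xi$. The phase therefore ends with $\varrho>\delta_0$. ∎

*Remark.* For Verlet, $R_n$ has a single term after the letters are merged, so it cannot vanish at a resonance. For the $r$-fold concatenation of Verlet, $r\geq2$, $R_n$ contains a complete sum of $r$-th roots of unity when $n\cdot\theta=2\pi$, and it vanishes for all such frequencies. We now investigate whether other methods can imitate this cancellation.

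## 4 The resonant coefficient cannot be annihilated

### 4.1 Complex frequencies

Let $Z$ consist of $\pm1$ and the critical values of $A$, and put $S=\{\theta\in\mathbb C:\cos\theta\in Z\}$. The set $S$ is discrete, $2\pi$-periodic and contained in a strip $|\operatorname{Im}\theta|\le Y_0$. The curve
$$\Sigma=\{(\lambda,\theta)\in\mathbb C^2:\ A(\lambda)=\cos\theta,\ \theta\notin S\}$$
is an $r$-sheeted covering of $\mathbb C\setminus S$. Through $\lambda$, it is also a covering of $\mathbb C\setminus A^{-1}(Z)$.

Near the origin, $\Sigma$ is the punctured graph of an even holomorphic function $\lambda=\theta^2+\cdots$. Let $\Sigma_0$ be the connected component that contains this graph. We write $T_k$ and $U_{k-1}$ for the Chebyshev polynomials of the first and second kind.

**Proposition 4.** *There are an integer $k\ge1$ and a real polynomial $\hat A$ with $\hat A(0)=1$ such that $A=T_k(\hat A)$ and*
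$$\Sigma_0=\{(\lambda,\theta)\in\Sigma:\ \hat A(\lambda)=\cos(\theta/k)\}.$$
*In particular, $\Sigma$ is connected if $k=1$.*

*Proof.* Translation of $\theta$ by $2\pi$ permutes the finitely many components of $\Sigma$. Let $2\pi k$ be the least positive multiple of $2\pi$ that maps $\Sigma_0$ to itself. The reflection $\theta\mapsto-\theta$ also preserves $\Sigma_0$.

Above each $\lambda\notin A^{-1}(Z)$ there is a point $(\lambda,\theta)\in\Sigma_0$. The points of $\Sigma$ above $\lambda$ are $(\lambda,\pm\theta+2\pi\ell)$ with $\ell\in\mathbb Z$, and they lie in $\Sigma_0$ exactly when $k$ divides $\ell$. So $\hat A(\lambda)=\cos(\theta/k)$ is well defined and holomorphic, and $\Sigma_0$ has the stated description.

The identity $T_k(\hat A)=A$ shows that $\hat A$ is bounded near the excluded points and grows polynomially. It is therefore a polynomial. It is real for small $\lambda>0$ and tends to 1 as $\lambda\to0$. ∎

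The next result is a version of the Borg–Hochstadt principle that closed spectral gaps reveal a shorter period [13]. The factorization used in its proof is due to Blanes, Casas and Murua [14].

**Proposition 5.** *A positive method is a $k$-fold concatenation, with $k$ as in Proposition 4. Hence $k=1$ for a primitive positive method.*

*Proof.* We have $A^2-1=(\hat A^2-1)\,U_{k-1}(\hat A)^2$. By Proposition 1, each root of $U_{k-1}(\hat A)$ is therefore simple, and $B=C=0$ there. Thus
$$\hat K=\hat A\,\mathrm{Id}+\frac{K-A\,\mathrm{Id}}{U_{k-1}(\hat A)}$$
is a polynomial matrix. Its determinant is 1. By the Cayley–Hamilton theorem,
$$\hat K^k=T_k(\hat A)\,\mathrm{Id}+U_{k-1}(\hat A)(\hat K-\hat A\,\mathrm{Id})=K .$$

Return to the variables $(q,p)$ with $\omega=1$. Then $K$ and $\hat K$ become matrices $M$ and $\hat M$ in the group $\Gamma$ of real polynomial matrices in $h$ that have determinant 1, even diagonal entries, odd off-diagonal entries, and the value $\mathrm{Id}$ at $h=0$.

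Euclid's algorithm, applied to the first column, writes each element of $\Gamma$ as an alternating product of upper and lower shears with odd polynomial entries. A nonempty alternating product of nontrivial shears is never $\mathrm{Id}$, since on a suitable basis vector each factor raises the degree. The factorization is therefore unique, and replacing the entry of each shear by its linear term defines a homomorphism $L:\Gamma\to\Gamma$.

Now $L(\hat M)^k=L(M)=M=\hat M^k$. A matrix power series with constant term $\mathrm{Id}$ has only one $k$-th root with constant term $\mathrm{Id}$. Hence $\hat M=L(\hat M)$, so $\hat M$ is the matrix of a word with real letters.

Reversing a word interchanges the diagonal entries of its matrix. Those of $\hat M$ are equal, so by uniqueness its word is palindromic. Again by uniqueness, $k$ copies of this word merge into the given method. ∎

### 4.2 Continuation to the origin

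The arguments that follow use monodromy in the manner customary for equations with separated variables, cf. Fried [15].

**Proposition 6.** *Let $m\ge3$, and assume one of the following:*

1. *the method is arbitrary, $d=3$ and $n=(m-2,1,1)$;*
2. *the method is positive and primitive, $d=2$ and $n=(m-1,1)$.*

*Then $R_n$ does not vanish identically on any nonempty open subset of the complex manifold*
$$\{(P_1,\dots,P_d)\in\Sigma_0^d:\ n\cdot\theta\in2\pi k\mathbb Z\}.$$

*Proof.* Translating $\theta_d$ by a multiple of $2\pi k$ preserves $\Sigma_0$ and $R_n$. It is thus enough to treat the part $\mathcal Y$ where $n\cdot\theta=0$. This is a finite covering of the connected set
$$X=\{\theta\in(\mathbb C\setminus S)^d:\ n\cdot\theta=0\}.$$
It contains points arbitrarily close to the origin, so by (4) $R_n$ is not identically zero on $\mathcal Y$.

**Case 1.** We show that $\mathcal Y$ is connected. Fix a point of $X$, an index $j$, and a loop in $\mathbb C\setminus S$ based at $\theta_j$. Call the other two indices $j'$ and $j''$.

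Keeping $\theta_j$ fixed, follow a path in $X$ until $\operatorname{Im}\theta_{j'}$ is very large. Next let $\theta_j$ run through the given loop, with $\theta_{j''}$ fixed and $\theta_{j'}$ compensating. Then $\theta_{j'}$ stays in the half-plane above $S$, where its loop is contractible. Finally retrace the first path.

The resulting loop in $X$ acts on $\lambda_j$ as the given loop does, and leaves the other two $\lambda$'s unchanged. Since $\Sigma_0$ is connected, such loops act transitively on the fiber of $\mathcal Y$. So $\mathcal Y$ is connected, and the identity theorem applies.

**Case 2.** Here $k=1$. Put $\nu=m-1\ge2$. In the half-plane $\operatorname{Im}\theta>Y_0$, the roots of $A(\lambda)=\cos\theta$ are holomorphic functions $\lambda^{(s)}(\theta)$, $s\in\mathbb Z/r\mathbb Z$. Since $A$ has a pole of order $r$ at infinity, they may be labeled so that
$$\lambda^{(s)}(\theta+2\pi)=\lambda^{(s+1)}(\theta).$$

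A *lasso* is a loop that leaves this half-plane along a path, circles one point once, and returns along the same path. Let $\mathcal G_y$ be the group of permutations of the labels generated by the lassos around points of $S$ with $|\operatorname{Im}\theta|\le y$. We need three facts.

- The shift $s\mapsto s+1$ normalizes $\mathcal G_y$, because lassos may be translated by $2\pi$. The orbits of $\mathcal G_y$ are therefore the residue classes modulo a divisor $e(y)$ of $r$.
- $\mathcal G_0$ is trivial. By Proposition 1, the real points of $S$ lie in $\pi\mathbb Z$. There $\cos\theta\mp1$ has a double zero and the roots of $A\mp1$ are at most double, so the roots do not branch.
- $e(Y_0)=1$, because $\Sigma$ is connected.

Let $\mathcal V$ be the set of pairs $(s,t)$ for which
$$R_n\big((\lambda^{(s)}(\theta),\theta),\ (\lambda^{(t)}(\nu\theta),-\nu\theta)\big)$$
vanishes identically in the half-plane. By periodicity,
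$$(s,t)\in\mathcal V\iff(s+1,t+\nu)\in\mathcal V.\tag{7}$$

We claim that, for each $y$, $\mathcal V$ is invariant under $\mathcal G_y$ acting on $t$ alone. Only finitely many values of $|\operatorname{Im}\theta|$ occur in $S$, and we use induction over them. The claim is trivial for $y=0$.

Let $y>0$. By the induction hypothesis the claim holds for $\mathcal G_{y/\nu}$. So, with $e=e(y/\nu)$, the set $\mathcal V$ is invariant under $t\mapsto t+e$. Applying (7) $e$ times shows that it is also invariant under $s\mapsto s+e$, and therefore under $\mathcal G_{y/\nu}$ acting on $s$ alone.

Now take a generating lasso for $\mathcal G_y$, with permutation $g$, and let $\nu\theta$ run through it. After a small deformation to avoid $S$, the variable $\theta$ runs through a lasso around a point with $|\operatorname{Im}\theta|\le y/\nu$. That lasso induces some $g'\in\mathcal G_{y/\nu}$. If $(s,t)\in\mathcal V$, analytic continuation gives $(g's,gt)\in\mathcal V$, and hence $(s,gt)\in\mathcal V$. This proves the claim.

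Taking $y=Y_0$ and using (7), we see that $\mathcal V$ is either empty or the set of all pairs. Each component of $\mathcal Y$ contains one of the sheets $(s,t)$, and $R_n$ is not identically zero on $\mathcal Y$. Hence $\mathcal V$ is empty, and $R_n$ vanishes identically on no component. ∎

We shall use this result in the following form.

**Proposition 7.** *In either case of Proposition 6, consider a nonempty relatively open piece of a real hyperplane $n\cdot\theta=2\pi k\ell_0$, $\ell_0\in\mathbb Z$. Suppose that on it there are real-analytic functions $\lambda_j(\theta_j)>0$ such that the points $(\lambda_j(\theta_j),\theta_j)$ lie in $\Sigma_0$ and satisfy (3). Then the piece contains an active resonance of type $n$.*

*Proof.* If $R_n$ vanished on an open subset of the piece, it would vanish on a complex neighborhood of that subset in the manifold of Proposition 6. So (R2) holds on a dense open subset.

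The only integer vectors proportional to $n$ with $\sum_j|\ell_j|\le m$ are $0$ and $\pm n$. For any other $\ell$, the function $\ell\cdot\theta$ is not constant on the hyperplane. So (R1) holds on a dense open subset too. ∎

## 5 Stability limits

### 5.1 Positive methods

**Theorem 1.** *Let $m\ge3$. For a primitive positive method with $r$ stages, $h_m$ is the smallest positive root of*
$$A(h^2)=\cos\frac{2\pi}m ,$$
*and*
$$2\sin\frac\pi m\le h_m\le2r\sin\frac\pi{mr}<\frac{2\pi}m .$$
*The value of $h_m$ is unchanged if only potentials with $d=2$ are admitted in its definition.*

*Proof.* The root in question is $h^*=\lambda(2\pi/m)^{1/2}$, and the inequalities for it follow from (2). If $h\omega_{\max}<h^*$, Proposition 1 shows that (3) holds with all $\theta_j\in(0,2\pi/m)$. Proposition 2 then gives stability to order $m$.

For the converse, take the line $(m-1)\theta_1+\theta_2=2\pi$, with $\lambda_j=\lambda(\theta_j)$. By Proposition 7 it contains active resonances arbitrarily close to $\theta_1=\theta_2=2\pi/m$. Proposition 3 then gives integrations with $d=2$ that are not stable to order $m$ and have $h\omega_{\max}$ arbitrarily close to $h^*$. ∎

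Since concatenation multiplies $h_m$ by $k$, the theorem determines the limits of all positive methods.

**Corollary.** *The Verlet methods and their concatenations are the only positive methods with $h_3\ge r$.*

*Proof.* We may assume that the method is primitive. For $r=1$, $h_3=\sqrt3$. For $r\ge3$, $h_3<2\pi/3<r$. For $r=2$ with first letter $a$, we have $A=1-\lambda/2+a(1-2a)\lambda^2/4$. Then $A(4)<-1/2$ unless $a=1/4$, and that value gives a concatenation. ∎

### 5.2 Arbitrary coefficients: optimality of Verlet

With coefficients of both signs, $A$ need not be monotone before it reaches $-1$, and Proposition 5 is not available. The following bound still holds.

**Theorem 2.** *For every method with $r$ stages and every $m\ge3$,*
$$h_m\le2r\sin\frac\pi m .$$
*Equality holds for the $r$-fold concatenations of Verlet.*

*Proof.* The statement about Verlet follows from Theorem 1. For a general method, let $k$ and $\hat A$ be as in Proposition 4. Linear stability gives $|A|\le1$, and therefore $|\hat A|\le1$, on $(0,h_m^2)$. We claim that $\hat A\ge\cos(2\pi/m)$ on that interval.

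Suppose instead that $\hat A$ takes there a value $\cos\bar\alpha$ with $2\pi/m<\bar\alpha\le\pi$. Let $O$ be the set of $\alpha\in(-\pi,\pi)$ such that $k\alpha\notin S$ and
$$\hat A(\lambda)=\cos\alpha,\qquad B(\lambda)\sin k\alpha>0\qquad\text{for some }\lambda\in(0,h_m^2).$$
For such $\alpha$, the point $(\lambda,k\alpha)$ lies in $\Sigma_0$ and satisfies (3), and $\lambda$ may be chosen locally analytic in $\alpha$.

The set $O$ is open and semialgebraic in $(\cos\alpha,\sin\alpha)$, so it is a finite union of open intervals. It contains all small positive numbers. With finitely many exceptions, each $\alpha\in(0,\bar\alpha)$ has $\alpha\in O$ or $-\alpha\in O$. There are thus two possibilities.

- $O$ contains all but finitely many points of $(0,\bar\alpha)$. Then $O^3$ meets the plane $(m-2)\alpha_1+\alpha_2+\alpha_3=2\pi$ near the point with all $\alpha_j=2\pi/m$.
- For some $\alpha_*>0$, $O$ contains all but finitely many points of $(0,\alpha_*)$, together with an interval whose right endpoint is $-\alpha_*$. Then $O^3$ meets the plane $\alpha_1+\alpha_2+\alpha_3=0$ near $(\alpha_*/2,\alpha_*/2,-\alpha_*)$.

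With $\theta_j=k\alpha_j$, Proposition 7 provides an active resonance of type $(m-2,1,1)$ or $(1,1,1)$ with all $\lambda_j<h_m^2$. By Proposition 3, stability to order $m$ or to order 3 fails there. Either conclusion contradicts the definition of $h_m$, and the claim follows.

The polynomial $\hat A$ has degree $r/k$ and $\hat A'(0)=-1/(2k^2)$. On $[0,h_m^2]$ its values lie in an interval of length $2\sin^2(\pi/m)$. Markov's inequality for polynomials gives
$$\frac1{2k^2}\le\Big(\frac rk\Big)^2\,\frac{2\sin^2(\pi/m)}{h_m^2},$$
which is the required bound. ∎

### 5.3 Two, three and four stages

The three methods recommended in [1] are positive and primitive. From their coefficients, $2A$ is respectively
$$\begin{aligned}&2-\lambda+0.0610042\,\lambda^2,\\&2-\lambda+0.0728531\,\lambda^2-0.00123499\,\lambda^3,\\&2-\lambda+0.0770229\,\lambda^2-0.00179989\,\lambda^3+0.0000115092\,\lambda^4.\end{aligned}$$
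Theorem 1 gives the values of $h_3$ and $h_4$ in Table 1. As in [1], the values of $h_2$ treat the double root of $A=-1$ as exact.

| Method | $h_2$ | $h_3$ | $h_4$ | $h_3/r$ |
|---|---|---|---|---|
| Verlet | 2 | 1.732 | 1.414 | 1.73 |
| Two stages | 2.63 | 1.988 | 1.527 | 0.99 |
| Three stages | 4.66 | 2.046 | 1.550 | 0.68 |
| Four stages | 5.35 | 2.065 | 1.559 | 0.52 |

*Table 1: Stability limits of Verlet and of the methods of [1].*

Each multi-stage method loses third-order stability inside its design interval $0<h<r$. At equal cost Verlet operates with $h<1=h_6$, and so is stable to order six.

*Remark.* The resonances may be weak, and we prove no lower bound for their strength. At $\theta=2\pi/3$, the ratio $|\sum_lb_lz_l^3|/\sum_lb_l|z_l|^3$ equals 1 for Verlet. It is about $0.38$ for the two-stage method and only about $0.007$ for the three-stage method.

*Remark.* The restriction to $d=2$ in Theorem 1 cannot be replaced by $d=1$. Consider the family
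$$(a,b,\tfrac12-a,1-2b,\tfrac12-a,b,a),\qquad0\le a,b\le\tfrac12,$$
at the first point where $\theta=2\pi/3$. Normalize $z_l$ to be 1 at the central kick. By palindromy $\sum_lb_lz_l^3$ is then real, and it is continuous in $(a,b)$.

This sum equals $1$ for $b=0$ and $-8$ for $(a,b)=(0,\frac12)$. The open square remains connected when the concatenation $(\frac16,\frac13)$ is deleted, so the sum vanishes for some primitive positive method. For that method and $d=1$, the cubic $G$ in (5) can be removed entirely for every $\theta\in(0,\pi)$. All those integrations are therefore stable to order three. Unlike the Gaussian theory, the nonlinear theory does not reduce to the univariate case.

## 6 Consequences for Hybrid Monte Carlo

Assume in addition that $V(q)\ge c_0|q|^2$ for some $c_0>0$, and consider the targets $\propto e^{-\beta V(q)}$. The parameter $\beta$ may be an inverse temperature or a sample size. With mass matrix $\beta\,\mathrm{Id}$, and with $p$ denoting the velocity, HMC uses the map $\psi_h$ studied above.

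At stationarity the initial point $x$ has density $\propto e^{-\beta H}$. The proposal after $I$ time-steps is accepted with probability $\min(1,e^{-\Delta_I})$, where
$$\Delta_i=\beta\big(H(\psi_h^ix)-H(x)\big).$$
We also put $D_I=\max_{0\le i\le I}\Delta_i$.

By dominated convergence, $\sqrt\beta\,x$ tends in total variation to a nondegenerate Gaussian as $\beta\to\infty$. For an exactly Gaussian target and a stable step size, [1] gives $\mathbb E(\Delta_I)\le\sum_j\rho(h\omega_j)$ for all $I$ and $\beta$.

**Theorem 3.** *Consider a primitive positive method with fixed $h$, and let $\beta\to\infty$.*

1. *If $m\ge2$, $h\omega_{\max}<h_m$ and $I=o(\beta^{(m-1)/2})$, then $D_I$ is bounded above in probability. In particular the mean acceptance probability stays bounded away from zero.*
2. *If $m\ge3$ and $h>h_m$, there are $c>0$ and a potential on $\mathbb R^2$, with $c\,\mathrm{Id}\le\nabla^2V\le\mathrm{Id}$ everywhere, such that*
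$$\mathbb P(D_I\ge c\beta)\to1\qquad\text{whenever}\quad I/\beta^{(m-2)/2}\to\infty .$$
3. *For the potential of item 2 with $m=3$, there are $\tau,c'>0$ such that, for all large $\beta$,*
$$\max_{i\le\tau\sqrt\beta}\mathbb E(\Delta_i)\ge c'\sqrt\beta .$$

*Proof.* In item 1, $I|x|^{m-1}\to0$ in probability. By stability to order $m$, with probability tending to one $D_I$ is at most a constant times $\beta|x|^2$.

For item 2, take an active resonance of type $(m-1,1)$ with $\lambda_j<h^2$, as in the proof of Theorem 1. Then $\omega_j=\sqrt{\lambda_j}/h<1$. Set
$$V(q)=\tfrac12(\omega_1^2q_1^2+\omega_2^2q_2^2)+\gamma\,\chi(q)\,q_1^{m-1}q_2,$$
where $\chi$ is smooth, compactly supported and equal to 1 near the origin. The bounds on the Hessian hold if $\gamma\neq0$ is small.

Apply Proposition 3 with $\varepsilon=\beta^{-1/2}$. By dominated convergence and the convergence in total variation, the orbit reaches norm $\delta$ within $I$ time-steps with probability tending to one. At that moment $H$ exceeds a fixed positive constant, while $H(x)\to0$ in probability.

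For item 3, note that item 2 holds whenever $I/\sqrt\beta\to\infty$. So there is $\tau$ such that $\mathbb P(D_I\ge c\beta)\ge\frac12$ for $I=\lfloor\tau\sqrt\beta\rfloor$ and all large $\beta$. Hence
$$\sum_{i=1}^I\mathbb E(\Delta_i^+)\ge c\beta/2 .$$
Volume preservation gives $\mathbb E(e^{-\Delta_i})=1$, and so $\mathbb E(\Delta_i^-)\le1$. Therefore some $i\le I$ has $\mathbb E(\Delta_i)\ge c\sqrt\beta/(2\tau)-1$. ∎

Suppose that $h_m<h<h_{m-1}$ and consider targets with $\omega_{\max}\le1$. Items 1 and 2 show that $\beta^{(m-2)/2}$ is exactly the worst-case scale of the number of time-steps at which large energy errors appear. For the methods of [1] with $h_3<h<r$ this scale is $\beta^{1/2}$, whereas for Verlet at equal cost it is at least $\beta^{5/2}$. Item 3 shows that the Gaussian bound, which is uniform in $I$, fails by an unbounded factor along targets that converge to a Gaussian after rescaling.

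The potential in item 2 is tuned to $h$. In practice $h$ is often drawn at random before each integration leg, as in [1]. This gives no protection when the dimension is large.

**Theorem 4.** *Consider a primitive positive method and a compact interval $J\subset(h_3,\infty)$. Let $d=d(\beta)$ be even, with $d/\sqrt\beta\to\infty$ and $d/\beta\to0$. There are $c>0$ and potentials $V_d$ on $\mathbb R^d$, with $c\,\mathrm{Id}\le\nabla^2V_d\le\mathrm{Id}$ and uniformly bounded third derivatives, such that*
$$\inf_{h\in J}\ \mathbb P(D_I\ge c\beta)\to1\qquad\text{whenever}\quad I/\sqrt\beta\to\infty .$$

*Proof.* Let $V$ be the potential of Theorem 3 for $m=3$ and the step size $h_*=\min J$. Put
$$V_d=\sum_{l=1}^{d/2}V(s_lq^{(l)}),\qquad q^{(l)}\in\mathbb R^2,$$
with the $s_l$ equally spaced in $[h_*/\max J,\,1]$. In the variables $(s_lq^{(l)},p^{(l)})$, the $l$-th block is the system with potential $V$, at stationarity, integrated with step size $s_lh$.

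Take any sequence of step sizes $h\in J$. For each of them some $l$ has $s_lh-h_*=O(1/d)=o(\beta^{-1/2})$. By Proposition 3, with probability tending to one, the contribution of that block to $\Delta_i$ exceeds a fixed multiple of $\beta$ for some $i\le I$.

The other blocks can lose at most their initial energy. Their total initial contribution to $\beta H$ has mean $O(d)=o(\beta)$, and the result follows. ∎

## 7 Conclusions

The resonance at angle $\pi$ can be removed by a choice of coefficients. For primitive positive methods, the multivariate resonances at angles $2\pi/m$, $m\ge3$, cannot. The nonlinear stability limits of these methods can be read from the linear stability polynomial, and they stay below $2\pi/m$ however many stages are used. No palindromic kick/drift method with real coefficients has a larger limit per force evaluation than Verlet.

These are worst-case statements about long integration legs, and they do not contradict the gains that [1] reports for its test problems. For coefficients of both signs we have proved only an upper bound on $h_m$. It remains open how small the resonant coefficient can be made while $\rho$ is kept small.
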